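# Separating Jumps and Roofs/Valleys from a Smooth Regression Curve When Their Numbers Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A jump regression model writes a curve as a smooth part plus jumps and roofs/valleys (jumps in the slope). We study how well the smooth part can be recovered when these singularities have arbitrary sizes and spacings, and their numbers are unknown and may grow with the sample size $n$. The design is equally spaced, the errors are Gaussian with known variance, and the smooth part lies in a known Hölder ball of order $\alpha\ge 11/5$. Up to a factor $\log n$, we characterize all risk bounds, viewed as functions of the two numbers, that a single estimator can achieve.

If the curve is known to have at most $p$ jumps and at most $q\ge1$ roofs/valleys, the effective sample size is $n/\{(p+q)^3q^2\}$. Ignorance of one number costs at most a logarithm. Ignorance of both costs a power of $n$: there are two classes of curves on each of which uniformly consistent separation is possible, although no estimator achieves it on both. The characterization extends to jumps in higher derivatives under a corresponding smoothness condition. We also find, up to logarithms, the detection limit and the location rate for separated roofs/valleys among an unknown number of arbitrary jumps. The procedures used for the upper bounds are not claimed to be computationally efficient.

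**Key Words:** Adaptive estimation; Derivatives; Hausdorff distance; Jumps; Minimax risk; Nonparametric regression; Roof edges.

## 1 Introduction

Many observed series change both gradually and abruptly. A climate record may contain a smooth trend together with shifts caused by changes of instrument. An economic series may drift, jump, and suddenly change direction. In such cases a good fit to the curve is not enough, because one also wants to know which part of the change is gradual and which part is structural.

Joo and Qiu (2009) formulate this problem by writing the regression curve as a smooth function $g$ plus $p$ jumps and $q$ roofs/valleys. They stress that $p$ and $q$ are rarely known. Their method detects both kinds of singularities, subtracts them, and estimates $g$ from what remains. Their theory concerns a fixed curve, whose singularities all become visible as $n$ grows. It leaves open how many singularities can be tolerated, and whether anything is lost by not knowing their numbers.

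Related work has mostly taken three directions.

- For a single singularity, minimax location rates were obtained by Raimondo (1998), Goldenshluger *et al.* (2006), and Cheng and Raimondo (2008).
- For piecewise polynomials, Yu *et al.* (2021) locate many change points under signal strength conditions. Shen *et al.* (2020) find the minimax rate for the whole curve and note that penalized least squares adapts to the number of pieces.
- Additive decompositions into smooth and singular parts are used by Eubank and Speckman (1994), Müller and Stadtmüller (1999), and Pein (2021).

None of these papers determines the accuracy of the decomposition when many singularities of different orders are present.

We solve that problem, up to a logarithmic factor, for equally spaced data with Gaussian errors of known variance and $g$ in a known Hölder ball. For jumps and roofs/valleys we need smoothness $\alpha\ge11/5$, which covers the three derivatives assumed by Joo and Qiu. Theorem 1 gives an explicit inequality for each pair of possible values of $(p,q)$. A family of risk bounds is attainable by one estimator if and only if it satisfies these inequalities, up to the logarithmic factor.

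The theorem reveals two effects that arise from having more than one kind of singularity. First, the numbers of the different kinds multiply in the risk. Second, no estimator is rate optimal for all $(p,q)$, even up to logarithms. For example, $g$ can be estimated uniformly consistently among curves with at most $n^{3/10}$ jumps and one roof/valley. The same holds among continuous curves with at most $n^{1/6}$ roofs/valleys. No estimator does both.

Theorem 2 treats roof/valley detection. If the roofs/valleys are separated and of fixed size, then $p\ge1$ arbitrary jumps make the optimal location error of order $pn^{-1/3}$, up to logarithms, as long as this is small. Knowledge of $p$ is not needed.

Several of our tools come from elsewhere. Describing adaptation through pairs of classes, with a possibly polynomial cost for classes that are not nested, goes back to Cai and Low (2005) for linear functionals on convex sets. Our classes are not convex, and our lower bound needs mixtures on both sides. The selection rule is in the spirit of Lepskii (1990). The screening step combines multiresolution residual bounds (Davies and Kovac 2001), chi-square tests (Ingster and Suslina 2003), and the piecewise polynomial wavelets of Alpert (1993). The partition in Appendix B follows the idea of Birman and Solomjak (1967). Matching Fourier transforms at low frequencies is a lower bound device of Cai and Jin (2010), Jacod and Reiss (2014), and Kotekal and Gao (2024). A square root term and a sparsity term, as in (3) below, also occur together in sparsity testing (Carpentier and Verzelen 2019).

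Section 2 describes the model and the procedures. Section 3 states their properties and the lower bounds. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Estimation of the Smooth Part and Roof/Valley Detection

We first state the model. We then define a set of curves compatible with the data, from which both procedures make their choice.

### 2.1 The model

We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$
where the $\varepsilon_i$ are independent $N(0,\sigma^2)$. Fix an integer $r\ge1$ and put $m=r+1$. The regression function is
$$f(x)=g(x)+\sum_{j=0}^{r}\sum_{l}d_{jl}(x-s_{jl})_+^{\,j}, \tag{2}$$
where $(x)_+^0=I(x>0)$. Each term of the finite double sum is called a *singularity of order $j$*. The sizes $d_{jl}\in\mathbb R$ and positions $s_{jl}\in(0,1)$ are arbitrary, and positions may coincide. The model of Joo and Qiu is the case $r=1$.

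Let $\alpha>m$, $L>0$ and $D=\lceil\alpha\rceil-1$. We assume that $g$ belongs to the class $\mathcal G$ of functions on $[0,1]$ with
$$|g^{(j)}|\le L\quad(0\le j\le D),\qquad |g^{(D)}(x)-g^{(D)}(y)|\le L|x-y|^{\alpha-D}.$$
The parameters $r,\alpha,L,\sigma$ are fixed and known. Positive constants $c,C,C_1,\dots$ depend only on them, and $n$ is assumed larger than such a constant.

A *count vector* is a vector $k=(k_0,\dots,k_r)$ of integers in $[0,n]$ with $k_r\ge1$. Let $\mathcal F(k)$ be the set of representations (2) with $g\in\mathcal G$ and at most $k_j$ singularities of order $j$. Write
$$K_j=k_j+\dots+k_r,\qquad K=K_0.$$
For a second count vector $\tilde k$, define $\tilde K_j$ and $\tilde K$ likewise, and put $\bar K_j=\max(K_j,\tilde K_j)$. The central quantity of the paper is
$$\Lambda(k,\tilde k)=\Big\{\max(K,\tilde K)^{1/2}+\min(K,\tilde K)\Big\}\prod_{j=0}^r\bar K_j^{\,2}. \tag{3}$$
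With $\kappa=(\alpha-r)/(2\alpha+1)$, set
$$\psi_n^+(k,\tilde k)=\min\Big\{1,\Big(\frac{\Lambda(k,\tilde k)\log n}{n}\Big)^{\kappa}\Big\},\qquad \psi_n^-(k,\tilde k)=\min\Big\{1,\Big(\frac{\Lambda(k,\tilde k)}{n\log n}\Big)^{\kappa}\Big\}.$$
Since $\kappa<1/2$, the ratio $\psi_n^+/\psi_n^-$ is at most $\log n$.

A singularity placed before $x_1$ acts as a polynomial on all design points. We therefore measure the error in $g$ modulo polynomials, by
$$\|u\|_*=\inf_{\deg P\le r}\ \sup_{[0,1]}|u-P|.$$

### 2.2 Screening of candidate curves

A *cell* is an interval $(i/n,\,i/n+h]\subset(0,1]$, with $i$ an integer, such that $nh$ is a power of two and $nh\ge D+1$. The *$h$-subcells* of a cell are the cells of length $h$ obtained from it by repeated halving.

For a cell $J$, let $\Pi_Jv$ be the least squares polynomial of degree at most $D$ fitted to $v$ at the design points in $J$, extended by zero outside $J$. If the halves $J_1,J_2$ of $J$ are cells, let
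$$W_J=\Pi_{J_1}+\Pi_{J_2}-\Pi_J.$$
Let $\|\cdot\|$ be the Euclidean norm of the values at the design points. For this norm, $\Pi_J$ and $W_J$ are orthogonal projections of rank $D+1$.

A *candidate* $\tilde f$ is any representation (2) with smooth part $\tilde g\in\mathcal G$. Let $\tilde a(I)$ be the number of its singularities in $I$. The candidate is *accepted* if it passes the following tests, where $C_1$ is a large constant.

**(T1)** For every cell $J$, $\ \|\Pi_J(Y-\tilde f)\|^2\le C_1\log n$.

**(T2)** For every cell $I$ and every $h$ for which $W_J$ is defined on its $h$-subcells,
$$\sum_J\big\{\|W_JY\|^2-(D+1)\sigma^2\big\}\le C_1\Big[\big\{(|I|/h)^{1/2}+\tilde a(I)\big\}\log n+n|I|h^{2\alpha}\Big].$$
The sum runs over the $h$-subcells of $I$ that contain no singularity of $\tilde f$.

The second test can reject a candidate that omits many small singularities, even when none of them is individually detectable.

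### 2.3 Estimation of the smooth part

The user specifies a nonempty set $\mathcal A$ of count vectors, which may contain all of them, and a target risk $\rho(k)>0$ for each $k\in\mathcal A$. Let $C_2$ be a large constant.

**Step 1** List all pairs $(k,f)$ with $k\in\mathcal A$ and $f\in\mathcal F(k)$ accepted.

**Step 2** Discard $(k,f)$ if the list of Step 1 contains a pair $(\tilde k,\tilde f)$ with $\tilde K\le K$ and $\|g-\tilde g\|_*>C_2\psi_n^+(k,\tilde k)$.

**Step 3** Among the remaining pairs, choose one with the smallest $\rho(k)$, and let $\widehat g$ be its smooth part. If none remains, set $\widehat g=0$.

### 2.4 Detection of roofs/valleys

Let $r=1$, $0<d\le1$ and $0<\Delta\le1/4$. Let $\mathcal R(p,d,\Delta)$ consist of the representations (2) with $g\in\mathcal G$, at most $p$ arbitrary jumps, and any number of roofs/valleys. The latter must have absolute size at least $d$, and must lie at least $\Delta$ from each other and from $0$ and $1$. Denote the set of their positions by $R$.

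Among the accepted candidates in $\bigcup_p\mathcal R(p,d,\Delta)$, choose one with the fewest jumps. Let $\widehat R$ be its set of roofs/valleys, and let $\widehat R=\emptyset$ if there is no such candidate. This rule uses $d$ and $\Delta$, but neither of the two counts.

In both procedures, measurability can be arranged by using a countable dense set of candidates, since the constants leave room for approximation.

## 3 Statistical Properties

The main result describes the attainable risk bounds.

**Theorem 1.** *In the model of Subsection 2.1, let $\mathcal A$ be any nonempty set of count vectors and $\rho$ any positive function on $\mathcal A$. Both may depend on $n$.*

*(i) Assume that $\alpha\ge r+1+1/(4r+1)$. If*
$$\rho(k)+\rho(\tilde k)\ge\psi_n^+(k,\tilde k)\quad\text{for all }k,\tilde k\in\mathcal A,$$
*then the estimator of Subsection 2.3 satisfies*
$$\sup_{\mathcal F(k)}E\|\widehat g-g\|_*\le C\rho(k)\quad\text{for every }k\in\mathcal A.$$

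*(ii) If any estimator satisfies $\sup_{\mathcal F(k)}E\|\widehat g-g\|_*\le\rho(k)$ for every $k\in\mathcal A$, then*
$$\rho(k)+\rho(\tilde k)\ge c\,\psi_n^-(k,\tilde k)\quad\text{for all }k,\tilde k\in\mathcal A.$$

The form of (3) can be understood as follows. Replacing a parabola of curvature $\beta$ by a polygon with $q$ vertices leaves a slope error of order $\beta/q$. With $p\ge q$ jumps, this error can be cut into a sawtooth of height $\beta/(pq)$. This accounts for the product. The factor in braces measures how much sawtooth energy can be hidden in the noise by randomization. The vertices and the jumps need not belong to the same explanation of the data. One explanation can supply the vertices and a rival one the jumps, and this is what prevents adaptation.

**Corollary 1.** *Assume the smoothness condition of Theorem 1(i). The minimax risk over $\mathcal F(k)$ lies between $c\psi_n^-(k,k)$ and $C\psi_n^+(k,k)$. Up to logarithms, it is therefore*
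$$\min\Big\{1,\Big(n^{-1}K\prod_{j=0}^rK_j^2\Big)^{\kappa}\Big\}.$$
*If $\mathcal A$ is totally ordered coordinatewise, one estimator attains the upper bound for all $k\in\mathcal A$.*

For $r=1$, $\alpha=3$ and $k=(p,q)$, this rate is $\{(p+q)^3q^2/n\}^{2/7}$ whenever it is below one. It remains attainable, up to the logarithm, when only one of $p$ and $q$ is known. The next result shows what happens when neither is known.

**Corollary 2.** *Let $r=1$, $\alpha\ge11/5$ and $\beta_0,\beta_1\in(0,1)$. Put $k=(\lfloor n^{\beta_0}\rfloor,1)$ and $\tilde k=(0,\lfloor n^{\beta_1}\rfloor)$. Up to a factor $C\log n$, the minimax risk is $n^{-\kappa(1-\gamma)_+}$, where*
$$\gamma=\begin{cases}3\beta_0&\text{over }\mathcal F(k),\\ 5\beta_1&\text{over }\mathcal F(\tilde k),\\ \max\{3\beta_0,\ 5\beta_1,\ 2\beta_0+3\beta_1,\ \tfrac52\beta_0+2\beta_1\}&\text{over }\mathcal F(k)\cup\mathcal F(\tilde k).\end{cases}$$
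*If $\gamma>1$, the minimax risk stays bounded away from zero.*

For instance, take $\alpha=3$, $\beta_0=3/10$ and $\beta_1=1/6$. The two separate rates are $n^{-1/35}$ and $n^{-1/21}$, up to logarithms. On the union, $\gamma=11/10$, so uniformly consistent estimation is impossible.

We now turn to detection. Let $d_H$ denote the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$ and $d_H=\infty$ if exactly one set is empty.

**Theorem 2.** *Let $r=1$, $\alpha>2$, $1\le p\le n$, $0<d\le1$ and $0<\Delta\le1/4$.*

*(i) Put $\delta=p\{\log n/(nd^2)\}^{1/3}$. Suppose that $d\ge C(p^3\log n/n)^\kappa$ and $\Delta\ge C\delta$. Then for every curve in $\mathcal R(p,d,\Delta)$, with probability at least $1-1/n$,*
$$|\widehat R|=|R|\qquad\text{and}\qquad d_H(\widehat R,R)\le C\delta.$$

*(ii) If $d\le c\min[1,\{p^3/(n\log n)\}^\kappa]$, every estimator of $|R|$ errs with probability at least $1/4$ for some curve in $\mathcal R(p,d,\Delta)$.*

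*(iii) Every estimator of $R$ has Hausdorff error at least $c\min\{1,\,p(nd^2\log n)^{-1/3}\}$ with probability at least $1/4$ for some curve in $\mathcal R(p,d,\Delta)$.*

## 4 Concluding Remarks

When jumps and roofs/valleys may both be numerous, the data cannot settle how much change is gradual as accurately as they could if the counts were known. Every procedure must favor some combinations of counts over others. Theorem 1 lists the available choices, up to a logarithmic factor.

We have not closed that logarithmic gap. The upper bound of Theorem 1 does not cover $r+1<\alpha<r+1+1/(4r+1)$, and we do not know whether (3) gives the right answer there. The procedures use $\alpha$, $L$ and $\sigma$, and they search over configurations of singularities. They establish what is statistically possible. Fast versions, and versions for unknown smoothness or non-Gaussian errors, remain to be found.

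## Appendix

We use two elementary facts. For a cell $J$ and a polynomial $P$ of degree at most $D$, equivalence of norms gives
$$\sup_J|P^{(i)}|\le C|J|^{-i}(n|J|)^{-1/2}\|P1_J\|. \tag{4}$$
The constant is uniform because the rescaled discrete norms converge to the $L^2$ norm as $n|J|\to\infty$.

Next, let $u$ be a difference of two members of $\mathcal G$ plus a polynomial of degree at most $D$. Taylor's theorem and (4) give
$$\sup_J|u-\Pi_Ju|\le C|J|^\alpha,\qquad \|W_Ju\|^2\le Cn|J|^{2\alpha+1}. \tag{5}$$

### A Two Lemmas on Accepted Candidates

**Lemma 1.** *If $C_1$ is large enough, then for each true curve $f$ there is an event $\Omega$ of probability at least $1-1/n$ on which the following holds. The true curve is accepted. Moreover, for every accepted $\tilde f$, the difference $v=f-\tilde f$ satisfies $\|\Pi_Iv\|^2\le C\log n$ for all cells $I$, and*
$$\sum_J\|W_Jv\|^2\le C\Big[\big\{(|I|/h)^{1/2}+\tilde a(I)\big\}\log n+n|I|h^{2\alpha}\Big] \tag{6}$$
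*for all $(I,h)$ as in (T2). Here the sum is over all $h$-subcells of $I$.*

*Proof.* For a set $\mathcal E$ of $h$-subcells of $I$, put $\Theta_{\mathcal E}=\sum_{J\notin\mathcal E}\|W_Jf\|^2$. Let $\Omega$ be the event that, for all $I$, $h$ and $\mathcal E$,
$$\|\Pi_I\varepsilon\|^2\le C\log n,\qquad \Big|\sum_J\{\|W_J\varepsilon\|^2-(D+1)\sigma^2\}\Big|\le C(|I|/h)^{1/2}\log n,$$
$$\Big|\sum_{J\notin\mathcal E}\langle W_Jf,\varepsilon\rangle\Big|^2\le C(|\mathcal E|+1)\,\Theta_{\mathcal E}\log n .$$
There are at most $n^3$ pairs $(I,h)$, and each has at most $n^a$ sets $\mathcal E$ of size $a$. Chi-square and Gaussian tail bounds therefore give $P(\Omega)\ge1-1/n$ for large $C$.

For any $z$ we have $\|W_Jz\|^2\le\|\Pi_{J_1}z\|^2+\|\Pi_{J_2}z\|^2$. On $\Omega$, deleting $|\mathcal E|$ terms thus changes the chi-square sum by at most $C|\mathcal E|\log n$. Hence
$$\Big|\sum_{J\notin\mathcal E}\{\|W_JY\|^2-(D+1)\sigma^2\}-\Theta_{\mathcal E}\Big|\le\tfrac12\Theta_{\mathcal E}+C\{(|I|/h)^{1/2}+|\mathcal E|\}\log n. \tag{7}$$
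If $\mathcal E$ consists of the subcells containing true singularities, (5) gives $\Theta_{\mathcal E}\le Cn|I|h^{2\alpha}$. So the true curve passes (T2). It passes (T1) by the definition of $\Omega$.

Now let $\tilde f$ be accepted. Since $v=(Y-\tilde f)-\varepsilon$ at the design points, (T1) gives $\|\Pi_Jv\|^2\le C\log n$ for all cells. Therefore also $\|W_Jv\|^2\le C\log n$.

Let $\mathcal E$ consist of the subcells containing singularities of $\tilde f$. They contribute at most $C\tilde a(I)\log n$ to (6). On the other subcells, (T2) and (7) bound $\sum\|W_Jf\|^2$, while (5) bounds $\sum\|W_J\tilde f\|^2$. Together these give (6). ∎

The next lemma produces the product in (3). It uses a finite difference with a separate step for each order of singularity.

**Lemma 2.** *Work on $\Omega$. Let $\tilde f$ be accepted, let $I$ be a cell of length $\ell$, and let $t\in\{r,r+1\}$. Suppose that all singularities of $f$ and $\tilde f$ in $I$ have order less than $t$, and that at most $M_j$ of them have order $j$. Assume $M_0\ge\dots\ge M_{t-1}\ge1$ and $n\ell\ge C_3M_0$, with $C_3$ large.*

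*On $I$ write $f-\tilde f=u_I+T$, where $T$ collects the singularities located in $I$. Then*
$$\sup_I|u_I^{(t)}|\le Cb,\qquad b=\ell^{\alpha-t}+\Big[\frac{\{M_0^{1/2}+\tilde a(I)\}\log n}{n\ell}\Big]^{1/2}\prod_{j<t}\frac{M_j}{\ell}.$$

Note that $u_I$ is $g-\tilde g$ plus a polynomial of degree at most $r$, which comes from the singularities to the left of $I$.

*Proof.* Let $\eta>0$ be a small constant. For $j<t$, let $h_j$ be $2^{j-t}$ times the largest number of the form $2^{-i}\ell$ that does not exceed $\eta\ell/M_j$. Then
$$h_0<\dots<h_{t-1},\qquad c\ell/M_j\le h_j\le\eta\ell/(2M_j).$$
For large $C_3$, the $h_0$-subcells of $I$ exist.

Take $X$ uniform on $I$, independently of the data. Expand its distance from the left end of $I$ in binary digits with weights $\ell/2,\ell/4,\dots$. For $e\in\{0,1\}^t$, obtain $X_e$ by setting the digit of weight $h_j$ to $e_j$ for each $j$. Each $X_e$ has density at most $2^t/\ell$. Define
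$$\nabla\phi=\Big(\prod_{j<t}h_j\Big)^{-1}\sum_e(-1)^{t-|e|}\phi(X_e).$$
Call a subcell *visited* if it contains some $X_e$.

Changing digits of weight less than $h$ keeps a point in its $h$-subcell. Let $i$ be the number of steps $h_j<h$, and suppose that $\phi$ is $i$ times continuously differentiable on each visited $h$-subcell. The mean value theorem for the $i$ smallest differences gives
$$|\nabla\phi|\le2^t\Big(\prod_{j\ge i}h_j\Big)^{-1}\max_{J\text{ visited}}\ \sup_J|\phi^{(i)}|. \tag{8}$$

Consider a singularity of order $j$ in $I$. If its $2h_j$-subcell is not visited, then (8) with $i=j+1$ shows that $\nabla$ annihilates it. That subcell is visited with probability at most $4^t\eta/M_j$. For small $\eta$, with probability at least $3/4$ no such visit occurs for any singularity.

On this event $\nabla T=0$, and the visited $h_0$-subcells contain no singularity. Put $v=f-\tilde f$, and let $W_h=\sum_JW_J$ over the $h$-subcells of $I$. By telescoping and (5), on the visited $h_0$-subcells,
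$$v=\Pi_Iv+\sum_{2h_0\le h\le\ell}W_hv+O(h_0^\alpha).$$
Consequently, on this event,
$$|\nabla u_I|\le|\nabla\Pi_Iv|+\sum_h|\nabla W_hv|+Ch_0^{\alpha-t}. \tag{9}$$

The first and last terms are at most $Cb$, by (4) and Lemma 1. For the middle terms, (4), (8) and the density bound give
$$E_X|\nabla W_hv|\le C\prod_{j<t}\max(h_j,h)^{-1}\Big(\frac1{n\ell}\sum_J\|W_Jv\|^2\Big)^{1/2}.$$
The product is at most $h^{-t}$, and also at most $(h_0/h)\prod_jh_j^{-1}$. Use the first bound for the last term of (6), and the second bound for its other terms. Since $\ell/h\le CM_0$, we obtain
$$E_X|\nabla W_hv|\le C\{h^{\alpha-t}+(h_0/h)b\}.$$
The sum over dyadic $h$ is at most $Cb$. By (9) and Markov's inequality, $|\nabla u_I|\le Cb$ for a set of $X$ of measure at least $\ell/2$.

That set contains $D+1$ points with mutual distances at least $\ell/\{4(D+1)\}$. For each of them, $\nabla u_I=u_I^{(t)}(y)$ at some $y\in I$ within distance $2h_{t-1}\le\eta\ell$. For small $\eta$, we thus have $|u_I^{(t)}|\le Cb$ at $D+1$ points that are $c\ell$ apart.

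Finally, $u_I^{(t)}$ is within $C\ell^{\alpha-t}$ of a polynomial of degree at most $D$ on $I$. Lagrange interpolation at these points gives the claim. ∎

### B Proof of Theorem 1(i)

Let the true curve belong to $\mathcal F(k)$. We first show that, on $\Omega$,
$$\|g-\tilde g\|_*\le C_2\psi_n^+(k,\tilde k)\quad\text{for every accepted }\tilde f\in\mathcal F(\tilde k)\text{ with }\tilde K\le K. \tag{10}$$

Put $u=g-\tilde g$, $\Lambda=\Lambda(k,\tilde k)$ and $w_0=(\Lambda\log n/n)^{1/(2\alpha+1)}$. If $w_0>1/2$, then (10) follows from $\|u\|_*\le2L$. Otherwise choose a cell length $w\in[w_0,2w_0)$.

By Taylor's theorem, $\|u\|_*$ is at most the oscillation of $u^{(r)}$. Two overlapping cells of maximal length cover $(0,1]$. It therefore suffices to bound this oscillation by $Cw^{\alpha-r}$ on one such cell $I_0$.

*Light cells.* Define a measure $\mu$ as follows. Each singularity of order $j$, of either curve, receives mass $1/\bar K_j$. Each singularity of $\tilde f$ receives a further mass $1/\tilde K$. The total mass is at most $A=2m+1$.

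Put $\tau(\ell)=(\ell/w)^{\alpha-r}$. Let $\ell_*$ be the smallest of $w,w/2,w/4,\dots$ with $\tau(\ell_*)\ge1/\bar K_r$. For $\ell_*\le\ell\le w$, set $\tau=\tau(\ell)\le1$ and $M_j=A\tau\bar K_j$, so that $M_0\ge\dots\ge M_r\ge1$. Then
$$(M_0^{1/2}+A\tau\tilde K)\Big(\prod_{j=0}^rM_j^2\Big)\log n\le C\tau^{2m+1/2}\,nw^{2\alpha+1}\le Cn\ell^{2\alpha+1}. \tag{11}$$
The last step uses $(\alpha-r)(2m+1/2)\ge2\alpha+1$, which is the assumed condition on $\alpha$. In particular, (11) gives $n\ell\ge cM_0\log n\ge C_3M_0$. So subcells of all these dyadic lengths exist.

Call a subcell $I$ of length $\ell\in[\ell_*,w]$ *light* if $\mu(I)\le A\tau(\ell)$. A light cell contains at most $M_j$ singularities of order $j$, and $\tilde a(I)\le A\tau\tilde K$. Lemma 2 with $t=r+1$ and (11) give
$$\sup_I|u^{(r+1)}|\le C\ell^{\alpha-r-1}. \tag{12}$$
If a light cell contains no singularity of order $r$, we can also take $t=r$. Since $M_r\ge1$, this gives
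$$\sup_I|u^{(r)}+z_I|\le C\ell^{\alpha-r}, \tag{13}$$
where the constant $z_I$ depends only on the singularities of order $r$ to the left of $I$.

*A partition.* All $w$-subcells of $I_0$ are light. Starting from them, halve a cell whenever it is longer than $\ell_*$ and both halves are light. This ends with a partition of $I_0$ into light cells.

Mark a final cell if it is longer than $\ell_*$ or contains a singularity of order $r$. Every marked cell satisfies $\mu(I)\ge\tau(|I|/2)$. Indeed, either one of its halves is not light, or $|I|=\ell_*$ and $\mu(I)\ge1/\bar K_r>\tau(\ell_*/2)$. Summing gives
$$\sum_{I\text{ marked}}|I|^{\alpha-r}\le Cw^{\alpha-r}. \tag{14}$$
By (12), the oscillations of $u^{(r)}$ on the marked cells add up to at most $Cw^{\alpha-r}$.

Along a maximal run of consecutive unmarked cells, $z_I$ does not change. By (13), the oscillation over the entire run is at most $C\ell_*^{\alpha-r}$. The number of runs is at most one more than the number of marked cells. Each marked cell has length at least $\ell_*$, so by (14) the runs also contribute at most $Cw^{\alpha-r}$. Since $u^{(r)}$ is continuous, (10) follows.

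*The selection rule.* Let $k\in\mathcal A$. On $\Omega$, the true pair is listed in Step 1, and by (10) it survives Step 2. The selected count vector $\widehat k$ therefore satisfies $\rho(\widehat k)\le\rho(k)$. Moreover,
$$\|\widehat g-g\|_*\le C_2\psi_n^+(k,\widehat k).$$
If $\widehat K\le K$, this is (10). If $\widehat K>K$, it holds because the selected pair survived comparison with the true pair. The hypothesis on $\rho$ now bounds the loss by $2C_2\rho(k)$.

Off $\Omega$ the loss is at most $2L$. Also $P(\Omega^c)\le1/n\le\psi_n^+(k,k)\le2\rho(k)$. This completes the proof. ∎

### C Hiding a Sawtooth by Random Jumps

**Lemma 3.** *Let $y\in\mathbb R^n$ vanish outside $B$ disjoint nonempty blocks of consecutive indices, each with at most $b$ entries. Suppose that on each block, the absolute value of the first entry plus the sum of the absolute increments is at most $V$. Let $0\le H\le B$ be an integer, and assume that*
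$$BbV^2\le c_0\sigma^2(B^{1/2}+H/\log n)$$
*for a small constant $c_0$.*

*Then there are random step sequences $U$ and $\tilde U$, independent of $\varepsilon$, with at most $80B$ and $2H$ jumps respectively, such that the laws of $y+U+\varepsilon$ and $\tilde U+\varepsilon$ are within $1/2$ in total variation. A nonzero first entry counts as a jump.*

*Proof.* Take $\sigma=1$ and put $\lambda=b^{1/2}V$. Blocks are treated independently, and blocks on which $y=0$ are ignored.

On one block, let $e_i$ be $b^{-1/2}$ times the indicator of the entries from $i$ to the end of the block. Write $y=\sum_iz_ie_i$ there, and put $a=\sum_i|z_i|\le\lambda$. Let $\xi=\operatorname{sign}(z_i)e_i$ with probability $|z_i|/a$. Then
$$y=aE\xi,\qquad\|\xi\|\le1,$$
and any multiple of $\xi$ has at most two jumps. One of the following two cases holds.

*Case 1: $B\lambda^2\le2c_0B^{1/2}$.* Take $\tilde U=0$, and $U=-a\xi$ on each block. The vector $\theta=y-a\xi$ has mean zero and norm at most $2\lambda\le1$. If $\theta^*$ is an independent copy, the chi-square divergence from pure noise on the block is
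$$E\exp\langle\theta,\theta^*\rangle-1\le16\lambda^4,$$
because $e^x\le1+x+x^2$ for $|x|\le1$. Over all blocks it is at most $\exp(64c_0^2)-1$. This suffices for small $c_0$.

*Case 2: $B\lambda^2\le2c_0H/\log n$.* Fix a real Schwartz function $\zeta$ whose Fourier transform equals one on $[-1,1]$. Put $T=3(\log n)^{1/2}$ and $\zeta_T(x)=T\zeta(Tx)$. Define
$$(\mathcal LF)(x)=F(x+a)-F(x)-aF'(x)=\int_0^a(a-z)F''(x+z)\,dz,$$
and let $\nu=\mathcal L\zeta_T$. Then $\int\nu=0$ and $\|\nu\|_1\le Ca^2T^2$.

Let $\varphi_s$ be the $N(0,s^2)$ density. For $s\ge1$,
$$\|\mathcal L\varphi_s-\nu*\varphi_s\|_1\le\tfrac12a^2\|\varphi_1''-\zeta_T*\varphi_1''\|_1\le Ca^2e^{-T^2/4}. \tag{15}$$
The first inequality holds because $\mathcal L$ commutes with convolution, and $\varphi_s$ is $\varphi_1$ convolved with a probability measure. For the second, use $\|F\|_1\le C(\|\widehat F\|_2+\|\widehat F'\|_2)$. The relevant transform is $-\omega^2e^{-\omega^2/2}\{1-\widehat\zeta(\omega/T)\}$, which vanishes for $|\omega|\le T$.

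Let $Q$ be the law of $-a\xi$. Let $Q_\pm$ be the image of $\nu_\pm(z)\,dz\otimes\operatorname{Law}(\xi)$ under $(z,\xi)\mapsto z\xi$, where $\nu_\pm$ are the positive and negative parts of $\nu$. The measures $Q_+$ and $Q_-$ have equal mass.

On the block, take $U$ compound Poisson with intensity $Q+Q_-$, and take $\tilde U$ compound Poisson with intensity $Q_+$. Write $\mathrm{CP}$ for a compound Poisson law and $\Phi$ for the standard Gaussian density on the block. The two laws to be compared are the endpoints of the path
$$P_\vartheta=\Phi*\delta_{\vartheta y}*\mathrm{CP}\{\vartheta(Q+Q_-)+(1-\vartheta)Q_+\},\qquad0\le\vartheta\le1.$$
For a finite measure $M$, $\mathrm{CP}(M)$ is the convolution exponential of $M-|M|\delta_0$. Hence $dP_\vartheta/d\vartheta$ is a probability measure convolved with the function
$$x\mapsto E_\xi\Big[\Phi(x+a\xi)-\Phi(x)-a\,\partial_\xi\Phi(x)-\int\Phi(x-z\xi)\nu(z)\,dz\Big].$$
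For fixed $\xi$, integrate out the directions orthogonal to $\xi$. The $L^1$ norm of the bracket is then the left side of (15) with $s=1/\|\xi\|\ge1$. Integrating over $\vartheta$ and summing over the $B\le n$ blocks bounds the total variation distance by $Cn^{-5/4}$.

It remains to count jumps. The expected total number of Poisson terms in $\tilde U$ is at most $CB\lambda^2T^2\le H/20$ for small $c_0$. For $U$ it is at most $2B$. Replace $\tilde U$ by zero if it has more than $H$ terms, and replace $U$ by zero if it has more than $40B$ terms. By Markov's inequality, this adds at most $1/10$ to the distance. ∎

### D Proof of Theorem 1(ii)

Fix $k,\tilde k\in\mathcal A$, and assume without loss of generality that $\tilde K\le K$. Put
$$w=\min\Big[\tfrac12,\ \{\Lambda(k,\tilde k)/(n\log n)\}^{1/(2\alpha+1)}\Big].$$
Let $\chi$ be a smooth function equal to zero on $(-\infty,-1/2]$ and to one on $[1/2,\infty)$. Define
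$$g_1(x)=c_1w^{\alpha-r}(x-\tfrac12)^r\,\chi\{(x-\tfrac12)/w\},\qquad S_*(x)=c_1w^{\alpha-r}(x-\tfrac12)_+^r.$$
By scaling, $g_1\in\mathcal G$ for small $c_1$. Since $g_1=S_*$ on $[0,1/4]\cup[3/4,1]$,
$$\|g_1\|_*\ge c\,c_1w^{\alpha-r}. \tag{16}$$
We construct a prior on $\mathcal F(k)$ with smooth part $g_1$ and a prior on $\mathcal F(\tilde k)$ with smooth part zero, whose data laws are close.

*Reduction to a sawtooth.* The function $u=g_1-S_*$ vanishes outside the window of length $w$ centered at $1/2$. It is smooth on each half of the window, with $|u^{(j)}|\le Cc_1w^{\alpha-j}$ for $j\le m$.

Fix a small constant $\eta>0$; the constant $c_1$ will be chosen afterwards. If $\eta\bar K_j\ge2$, let $B_j$ be the largest power of two not exceeding $\eta\bar K_j$. Otherwise let $B_j=1$. Thus $B_0\ge\dots\ge B_r$ and $B_j\ge\eta\bar K_j/2$.

Starting with $u$, perform the following step for $j=r,r-1,\dots,0$, skipping it when $B_j=1$. Divide the window into $B_j$ equal intervals, open on the left. On each interval, subtract from the current remainder its Taylor polynomial of degree $j$ at the left end. Call the subtracted piecewise polynomial $S_j$, with $S_j=0$ for a skipped step.

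The skipped steps come first, and the partitions are nested. Step $j$ leaves the derivative of order $j+1$ unchanged and makes the derivative of order $j$ vanish at each left end. By induction, after step $j$ the remainder has its $j$-th derivative bounded on each piece by
$$Cc_1w^{\alpha-j}\Big/\prod_{i\ge j}B_i.$$
Let $y$ be the vector of values of $g_1-S_*-\sum_jS_j$ at the design points.

If $B_0=1$, then $\Lambda(k,\tilde k)\le C$ and $\|y\|^2\le Cc_1^2nw^{2\alpha+1}\le Cc_1^2$. In this case the conclusion of Lemma 3 holds with $U=\tilde U=0$.

Suppose that $B_0\ge2$. We have $nw\ge B_0$. For $w=1/2$ this follows from $B_0\le\eta mn$. Otherwise it follows from $w\ge w^{\alpha+1/2}\ge K/(n\log n)^{1/2}$. So $y$ has the form required in Lemma 3, with
$$B=B_0,\qquad b\le2nw/B_0,\qquad V=Cc_1w^\alpha\Big/\prod_{j=0}^rB_j.$$
Take $H=\min(B_0,\lfloor\eta\tilde K\rfloor)$, so that $H+1\ge\eta\tilde K/2$. Then
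$$BbV^2\le\frac{Cc_1^2nw^{2\alpha+1}}{\prod_j\bar K_j^2}\le Cc_1^2\,\frac{K^{1/2}+\tilde K}{\log n}\le Cc_1^2\Big(B^{1/2}+\frac H{\log n}\Big).$$
For small $c_1$, Lemma 3 supplies $U$ and $\tilde U$.

*The two priors.* Assign $S_j$ to $k$ if $K_j\ge\tilde K_j$, and to $\tilde k$ otherwise. Consider the random mean vectors
$$g_1-\sum_{j\text{ assigned to }k}S_j+U\qquad\text{and}\qquad S_*+\sum_{j\text{ assigned to }\tilde k}S_j+\tilde U. \tag{17}$$
A common deterministic translation turns them into $y+U$ and $\tilde U$. Their data laws are therefore within $1/2$ in total variation.

We check that (17) respects the counts. For any $i+1$ distinct points $s$, the functions $(x-s)^i$ span the polynomials of degree at most $i$. So any breakpoint of a piecewise polynomial of degree $j\le i$ can be reproduced on the design by $i+1\le m$ singularities of order $i$, placed in one gap between design points.

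A nonzero $S_j$ has at most $2\eta\bar K_j$ breakpoints. The count vector to which it is assigned allows at least $\bar K_j/m$ singularities of some order $i\ge j$. Reproducing $S_j$ uses at most a fraction $2m^2\eta$ of that allowance. Similarly, $U$ uses at most a fraction $80m^2\eta$ of the largest entry of $k$, and $\tilde U$ uses at most a fraction $2m^2\eta$ of the largest entry of $\tilde k$.

For small $\eta$, at most half of each entry is used in total. Since $\tilde k_r\ge1$ and the number used is an integer, one singularity of order $r$ remains for $S_*$. Thus (17) defines priors on $\mathcal F(k)$ and $\mathcal F(\tilde k)$.

Let $\pi$ and $\tilde\pi$ be the two data densities. The triangle inequality gives
$$\rho(k)+\rho(\tilde k)\ge\int\big(\|\widehat g-g_1\|_*+\|\widehat g\|_*\big)\min(\pi,\tilde\pi)\ge\tfrac12\|g_1\|_*.$$
By (16), this is at least $c\psi_n^-(k,\tilde k)$. ∎

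### E Proofs of the Corollaries

For Corollary 1, apply Theorem 1 with $\mathcal A=\{k\}$. If $k\le\tilde k$ coordinatewise, then $\Lambda(k,\tilde k)\le\Lambda(\tilde k,\tilde k)$. So $\rho(k)=\psi_n^+(k,k)$ satisfies the hypothesis of Theorem 1(i) on any totally ordered set.

For Corollary 2, apply Theorem 1 with constant $\rho$. Put $p=\lfloor n^{\beta_0}\rfloor$ and $q=\lfloor n^{\beta_1}\rfloor$. Then $\Lambda(k,k)\asymp p^3$ and $\Lambda(\tilde k,\tilde k)\asymp q^5$. If $p\ge q$, then $\Lambda(k,\tilde k)\asymp(p^{1/2}+q)p^2q^2$. If $p<q$, both this expression and $\Lambda(k,\tilde k)$ are $O(q^5)$. The largest value of $\Lambda$ is therefore of order $n^\gamma$. ∎

### F Proof of Theorem 2

(i) On $\Omega$ the true curve is accepted, so the selected candidate $\tilde f$ has at most $p$ jumps. Choose a cell length $\ell\in[A\delta,2A\delta)$, where $A$ is a large constant. Taking the constant in the hypotheses large in terms of $A$ ensures $4\ell<\Delta$. Also $n\ell\ge pn^{2/3}$, so Lemma 2 applies.

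A cell $I$ of length $\ell$ contains at most $2p$ jumps and two roofs/valleys of the two curves, and $\tilde a(I)\le p+1$. Put $u=g-\tilde g$ and
$$b_*=C\big[\ell^{\alpha-1}+\{p^3\log n/(n\ell^3)\}^{1/2}\big].$$
Lemma 2 with $t=2$ gives $\ell\sup_I|u''|\le b_*$. If $I$ contains no roof/valley, Lemma 2 with $t=1$ gives $\sup_I|u'+z_I|\le b_*$. Here $z_I$ is the sum of the roof/valley sizes of $f-\tilde f$ to the left of $I$.

The second term of $b_*$ is at most $CA^{-3/2}d$. For the first term, note that
$$\delta^{\alpha-1}/d=\{(p^3\log n/n)^\kappa/d\}^{(2\alpha+1)/3}.$$
Choosing first $A$ and then the constant in the hypotheses large, we obtain $3b_*<d$.

Suppose that a roof/valley of one curve has none of the other curve within $2\ell$. Take three consecutive cells of length $\ell$ with this point in the middle one. They contain no other roof/valley. The values of $z_I$ on the outer cells differ by at least $d$. The bounds above show that they differ by at most $3b_*$, a contradiction.

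Every roof/valley therefore has a partner within $2\ell$. The matching is one-to-one because $\Delta>4\ell$.

(ii) Apply the construction of Appendix D with $k=\tilde k=(p,1)$, for which $\Lambda\asymp p^3$. Step $j=1$ is skipped, and $S_0$, $U$ and $\tilde U$ are realized by jumps. The first prior has no roof/valley. The second has exactly one, located at $1/2$, of size $c_1w^{\alpha-1}$.

Decreasing $c_1$ preserves the construction, so this size can be made equal to $d$. The data laws are within $1/2$ in total variation. Hence one of the two error probabilities is at least $1/4$.

(iii) Decreasing $p$ if necessary, assume $p\le\lceil(nd^2\log n)^{1/3}\rceil$. This does not change the claimed bound. Put
$$w=c_2\min\{1,\,p(nd^2\log n)^{-1/3}\},\qquad c_2\le1/4,$$
and consider
$$f_1(x)=d(x-\tfrac12)_+,\qquad f_0(x)=d(x-\tfrac12-w)_++dw\,I(x>\tfrac12+w).$$
Their difference is a ramp of slope $d$, supported on an interval of length $w$.

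If $p<200$, its squared norm is at most $Cnd^2w^3\le Cc_2^3$. The two data laws are then within $1/2$ in total variation for small $c_2$.

Otherwise put $B=\lfloor p/200\rfloor$, and note that $nw\ge B$ for large $n$. Subtract from $f_1$ a step function with at most $B+1$ jumps that resets the ramp to zero at the left ends of $B$ equal intervals. The remaining difference has the form required in Lemma 3, with $V=dw/B$ and $b\le2nw/B$. Moreover,
$$BbV^2\le2nd^2w^3/B^2\le Cc_2^3B/\log n.$$
Apply the lemma with $H=B$. The resulting random curves have at most $82B\le p$ jumps.

In both cases we have two priors on $\mathcal R(p,d,\Delta)$, with $R=\{1/2\}$ and $R=\{1/2+w\}$, whose data laws are within $1/2$ in total variation. Under one of them, the Hausdorff error is at least $w/2$ with probability at least $1/4$. ∎
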